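# The Optimal Order and Schedule of Tangential and Normal Steps for Equality Constraint Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a composite-step like method, every step lies either in the null space of the constraint Jacobian (a tangential step) or in its orthogonal complement (a normal step), and the problem is evaluated after each step. We determine how fast deterministic methods of this kind can converge to a regular solution. If derivatives up to order $q\ge2$ are available and Lipschitz continuous, the best R-order per step that can be guaranteed is the number $\rho$ given by $1/\ln\rho=1/\ln q+1/\ln(q+1)$. For $q=2$ this is about $1.5296$, whereas alternating Newton steps give $\sqrt2$. A local algorithm attains $\rho$, and for every method there is a problem in two variables on which it does no better. A method that attains $\rho$ on this problem must interleave its steps with the block frequencies of a Sturmian word. Hence no periodic schedule is optimal. We also obtain sharp dimension-free step counts when only first derivatives are available, the Hessians are Lipschitz continuous, and there is one degree of freedom.

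*Key words:* Composite-step like methods, Equality constraints, Normal step, Tangential step, Order of convergence, Lower bound, Sturmian word.

## 1. Introduction

We study the local solution of

$$\text{minimize } f(x)\quad\text{subject to } c(x)=0, \tag{1.1}$$

where $f:R^n\to R$, $c:R^n\to R^m$ and $m<n$. Let $g=\nabla f$, let $A$ be the Jacobian of $c$, and let $L(x,\lambda)=f(x)+\lambda^Tc(x)$. The orthogonal projector onto the null space of $A(x)$ is $P(x)$, and $Q(x)=I-P(x)$. For a solution $x^*$ put $e_k=\|x_k-x^*\|$. The R-order of a sequence converging to $x^*$ is $\liminf_k(\ln(1/e_k))^{1/k}$.

### 1.1 Separated Steps

Nie [14] proposed a filter method that takes tangential steps while the constraint violation is small, and normal steps otherwise. The motivation comes from Yuan [16]. A normal Newton step converges faster than a tangential quasi-Newton step, so the tangential step should be taken more often. Nie points out that the best number of tangential steps is not fixed, lets a switching test decide, and leaves the local rate open. Other switching tests are used in [2, 10].

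We ask what any such method can achieve.

**Definition 1.** *A separated-step method chooses $x_{k+1}$ deterministically from the information obtained at $x_0,\dots,x_k$, in such a way that, for some $j\le k$,*

$$x_{k+1}-x_j\in\operatorname{null}A(x_j)\quad(\text{type T})\qquad\text{or}\qquad x_{k+1}-x_j\in\operatorname{range}A(x_j)^T\quad(\text{type N}).$$

*The sequence of types is its schedule. The numbers of steps of types T and N among the first $k$ steps are $t_k$ and $\nu_k$.*

Memory is unlimited, rejected trial points count as iterates, and a run that stops is continued by zero steps. Nie's algorithm belongs to this class when its restoration subproblems are solved by least-norm or conjugate-gradient steps. This remains true with any other filter, radius update or switching test.

The classical results concern fixed patterns of steps. Coleman and Conn [8] proved two-step superlinear convergence of a reduced Hessian method. Byrd [6] and Yuan [15] showed that one-step superlinear convergence can fail for such methods. Birgin and Martínez [3] obtained quadratic convergence for an iteration made of a restoration and a tangential step. Squaring the error once in two steps gives order $\sqrt2$ per step. We know of no earlier determination of the optimal order or schedule.

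### 1.2 Optimal Orders and Sturmian Words

Suppose that tangential steps have order $\alpha$ and normal steps have order $\beta$. Put

$$a=\ln\alpha,\qquad b=\ln\beta,\qquad \rho=\exp\frac{ab}{a+b}. \tag{1.2}$$

**Definition 2.** *Identify the circle $R/(a+b)Z$ with $[-b,a)$. The word of a point $D$ has the $k$-th letter T if $D+ka$ falls in $[-b,0)$, and N if it falls in $[0,a)$. If $a/b$ is irrational, this word is called Sturmian [12].*

A Sturmian word is aperiodic. Each finite block has a frequency in it, which does not depend on $D$. Between two letters N there are $\lfloor b/a\rfloor$ or $\lceil b/a\rceil$ letters T.

Under Assumptions 1 and 2 below, we prove that $\rho$ is the optimal local order (Theorems 1 and 4). When $a/b$ is irrational, we show that the Sturmian frequencies are necessary for attaining it in the worst case (Theorem 4). Theorem 2 treats secant steps for $n=m+1$. Theorem 3 bounds the two step counts separately, using problems whose dimension grows with the number of steps.

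Optimal orders for scalar equations go back to Brent, Winograd and Wolfe [5], and a doubly logarithmic lower bound for second-order minimization is in [1]. Our examples use resisting oracles [13], and Theorem 3 uses zero-chains as in [7]. Sturmian words are known to be optimal in other scheduling problems, see Hajek [11] and Bousch and Mairesse [4].

Section 2 gives the algorithm and Section 3 its convergence. The lower bounds are proved in Section 4, and Section 5 contains remarks.

## 2. Motivation

The usual steps disturb each other. A tangential step changes $c$ to second order, which can undo an accurate normal step. A normal step changes the reduced gradient to first order, which can undo several tangential steps.

We therefore work with the quantities

$$u(x)=\|P(x)(x^*-x)\|,\qquad v(x)=\|Q(x)(x^*-x)\|,\qquad e(x)=\|x^*-x\|,$$

which satisfy $u^2+v^2=e^2$. We shall see that a tangential step nearly preserves $v$, and a normal step nearly preserves $u$. So a normal step should aim at a point whose tangent space passes through $x^*$, even though this point is usually infeasible. Likewise, a tangential step should aim at a point whose normal space passes through $x^*$.

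At the current point $x$ we need an estimate $d$ of $x^*-x$ and an estimate $\tilde P(s)$ of $P(x+s)$. We consider two ways to obtain them.

**A: Taylor models.** Let $q\ge2$, and replace $f,c$ by their Taylor polynomials $\tilde f,\tilde c$ of degree $q$ at $x$. Let $x+d$ be the KKT point of this model nearest to $x$. Let $\tilde P(s)$ project onto the null space of $\tilde c'(x+s)$. Put $\beta=q+1$.

**B: Approximate Hessians.** Given a matrix $H$, let $d$ be the SQP step, defined by

$$P(x)(g(x)+Hd)=0,\qquad c(x)+A(x)d=0. \tag{2.1}$$

Put $\tilde P(s)=P(x)$ and $\beta=2$.

**Algorithm 1.**

*Step 0:* Choose $x_0$ and set $k:=0$.

*Step 1:* Compute $d$ and $\tilde P$ at $x=x_k$.

*Step 2:* If $\|P(x)d\|\ge\|Q(x)d\|$, let $\Pi=P$ and $\tilde\Pi=\tilde P$ (type T). Otherwise let $\Pi=Q$ and $\tilde\Pi=I-\tilde P$ (type N).

*Step 3:* Starting from $s=0$, repeat $\beta-1$ times

$$s:=s+\Pi(x)\tilde\Pi(s)(d-s). \tag{2.2}$$

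*Step 4:* Set $x_{k+1}:=x_k+s$ and $k:=k+1$. Go to Step 1.

Step 2 is a rule of Gauss–Southwell type. In case B the algorithm just takes the longer of the two components of the SQP step. For $q=2$, the second pass of (2.2) in a normal step acts like a second-order correction [9], made before the tangential step that needs it.

## 3. The Convergence of the Algorithm

**Assumption 1.** *The functions $f,c$ are continuously differentiable and $c(x^*)=0$. Near $x^*$, the Jacobian $A$ is Lipschitz continuous and has full rank. There are $\lambda^*$ and a symmetric matrix $W$, positive definite on $\operatorname{null}A(x^*)$, such that*

$$\nabla_xL(x,\lambda^*)=W(x-x^*)+o(e). \tag{3.1}$$

For $C^2$ functions, this is linear independence of the constraint gradients together with the second-order sufficient condition. We call such a solution regular.

**Assumption 2.** *One of the following holds.*

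*(A) Derivatives of $f,c$ up to order $q\ge2$ are available and are Lipschitz continuous near $x^*$. Then $(\alpha,\beta)=(q,q+1)$.*

*(B) For some $\tau\in(1,2]$, the remainder in (3.1) is $O(e^\tau)$. At each point, $f,g,c,A$ and a matrix $H$ with $\|H-W\|=O(e^{\tau-1})$ are available. Then $(\alpha,\beta)=(\tau,2)$.*

In both cases $\alpha\le\beta\le\alpha+1$. The constants $C,K$ and the neighbourhoods below depend only on the bounds in these assumptions, including local bounds on the derivatives. They do not depend on the dimension. Write $\delta=\|x+d-x^*\|$.

**Lemma 1.** *Under Assumptions 1 and 2, for small $e$ and $\|s\|$ we have $\delta\le Ce^\alpha$ and*

$$\delta\le\min\{e/100,\ Ce^{\beta-1}\},\qquad \|c(x+d)\|\le Ce^\beta,\qquad \|\tilde P(s)-P(x+s)\|\le C\|s\|^{\beta-1}. \tag{3.2}$$

*Proof.* In case A, the KKT system of the model has residual $O(e^q)$ at $(x^*,\lambda^*)$. Its Jacobian is uniformly Lipschitz nearby, and at this point it is within $O(e^{q-1})$ of the nonsingular KKT matrix of (1.1). By the inverse function theorem, the model has exactly one KKT point in a fixed neighbourhood of $x^*$, and $\delta=O(e^q)$.

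In case B, put $E=x+d-x^*$. From (2.1) and (3.1),

$$A(x)E=O(e^2),\qquad P(x)HE=P(x)(H-W)(x-x^*)+O(e^\tau).$$

The map $E\mapsto(P(x)HE,A(x)E)$ onto $\operatorname{null}A(x)\times R^m$ has a bounded inverse for $(x,H)$ near $(x^*,W)$. Thus $d$ exists and

$$\delta\le C\big(\|P(x)(H-W)\|\,e+e^\tau\big). \tag{3.3}$$

So $\delta\le Ce^\alpha$ in both cases. This gives the first inequality of (3.2), and the other two follow from Taylor's formula. □

A superscript $+$ denotes the value after a step.

**Lemma 2.** *Suppose that Assumption 1 and (3.2) hold and that $e$ is small. Then a step of Algorithm 1 satisfies $e^+\le\frac34e$ and*

$$\begin{aligned}
\text{type T:}&\quad u\ge e/2,\quad u^+\le\delta+Ce^\beta,\quad v^+\le(1+Ce)v+Ce^\beta;\\
\text{type N:}&\quad v\ge e/2,\quad v^+\le Ce^\beta,\quad u^+\le(1+Ce)u+Ce^\beta.
\end{aligned}$$

*Proof.* All vectors $s$ in (2.2) are $O(e)$ and lie in the range of $\Pi(x)$. Put $R(s)=\Pi(x+s)(d-s)$. Since $\Pi$ is Lipschitz and $\Pi(x+s)R(s)=R(s)$, the increment $\sigma$ in (2.2) satisfies

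$$\sigma=\Pi(x)R(s)+O(e^\beta)=R(s)+O(e\|R(s)\|+e^\beta).$$

Since $\Pi(x)\sigma=\sigma$, it follows that

$$R(s+\sigma)=R(s)-\sigma+O(e\|\sigma\|)=O(e\|R(s)\|+e^\beta).$$

We have $R(0)=O(e)$, so $R(s)=O(e^\beta)$ after $\beta-1$ passes. With $E=x+d-x^*$,

$$\Pi(x^+)(x^*-x^+)=R(s)-\Pi(x^+)E.$$

For type T this gives $u^+\le\delta+Ce^\beta$. For type N we use

$$A(x^+)E=c(x+d)+O(e\delta)=O(e^\beta),$$

which gives $Q(x^+)E=O(e^\beta)$ and hence $v^+\le Ce^\beta$.

Now consider the other component. For type T we have $Q(x)(x^*-x^+)=Q(x)(x^*-x)$. Therefore

$$v^+\le v+Ce\,e^+\le v+Ce(u^++v^+).$$

Solving for $v^+$ and using $e\delta\le Ce^\beta$ gives the stated bound. Type N is treated in the same way.

Finally, by Step 2, the component that is not corrected is at most $\|d\|/\sqrt2+\delta<0.73e$. So the corrected one is at least $e/2$, and $e^+\le u^++v^+\le0.74e+Ce^2\le\frac34e$. □

**Lemma 3.** *Suppose that Assumption 1 holds, $e_0$ is small, and (3.2) holds at each iterate. If successive steps of type T start at $x_i$ and $x_j$, then $e_j\le C(\delta_i+e_i^\beta)$. If successive steps of type N start at $x_i$ and $x_j$, then $e_j\le Ce_i^\beta$.*

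*Proof.* In the first case the intermediate steps have type N. Lemma 2 gives

$$\frac{e_j}2\le u_j\le\prod_{l=i+1}^{j-1}(1+Ce_l)\Big(\delta_i+C\sum_{l=i}^{j-1}e_l^\beta\Big),$$

and $e_l\le(3/4)^{l-i}e_i$. The second case is the same, with $v$ in place of $u$ and without $\delta_i$. □

**Theorem 1.** *Under Assumptions 1 and 2 there is $K\ge1$ such that, for small $e_0$, Algorithm 1 satisfies*

$$e_k\le(Ke_0)^{\max\{\alpha^{t_k-1},\ \beta^{\nu_k-1}\}}\le(Ke_0)^{\rho^{k-2}}. \tag{3.4}$$

*In particular, its R-order is at least $\rho$.*

*Proof.* Take $K$ large and $Ke_0<1$. By Lemmas 1–3, successive steps of type T satisfy $Ke_j\le(Ke_i)^\alpha$, and successive steps of type N satisfy $Ke_j\le(Ke_i)^\beta$. Since $e_k$ decreases, the first inequality follows. The second follows from

$$k-2=(t_k-1)+(\nu_k-1)\le\Big(\frac1a+\frac1b\Big)\max\{(t_k-1)a,\ (\nu_k-1)b\}.\qquad\square$$

Case B prescribes the accuracy of $H$. With one degree of freedom we can instead treat an actual secant update. Let $\phi=(1+\sqrt5)/2$.

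**Theorem 2.** *Let $n=m+1$, let Assumption 1 hold, and let $f,c$ have Lipschitz Hessians near $x^*$. Run Algorithm 1 with (2.1). Keep $H$ after a normal step, and after a nonzero tangential step $s$ put*

$$H^+=Q(x)H+\frac{sy^T}{\|s\|^2},\qquad y=\nabla_xL(x+s,\lambda)-\nabla_xL(x,\lambda),$$

*where $\lambda$ is the least-squares multiplier at $x$. If $e_0$ and $\|H_0-W\|$ are small, then*

$$e_k\le(Ke_0)^{\max\{\phi^{t_k-2},\ 2^{\nu_k-1}\}}. \tag{3.5}$$

*Proof.* At an update we have $P(x)=ss^T/\|s\|^2$ and $\|y-Ws\|\le Ce\|s\|$. Hence

$$H^+-W=Q(x)(H-W)+O(e). \tag{3.6}$$

By induction, $\|H_k-W\|\le\|H_0-W\|+Ce_0$. Indeed, while this bound holds, (3.3) with $\tau=2$ gives (3.2), so the errors decrease geometrically by Lemma 2. A zero step occurs only at $x^*$.

Let three successive tangential steps start at $x_l,x_i,x_j$. By (3.6), $\|P(x_l)(H_i-W)\|\le Ce_l$, and therefore $\|P(x_i)(H_i-W)\|\le Ce_l$. Now (3.3) and Lemma 3 give $Ke_j\le(Ke_i)(Ke_l)$.

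So $Ke\le(Ke_0)^{F_t}$ at the start of the $t$-th tangential step, where $F_t\ge\phi^{t-2}$ is the Fibonacci number. The normal steps are estimated as in Theorem 1. □

## 4. The Optimality of the Algorithm

### 4.1 The Number of Steps of Each Type

**Theorem 3.** *Consider a separated-step method that uses derivatives up to order $q$. Let $M\ge1$, and let $\theta>0$ be small, depending only on $q$. There are a problem satisfying Assumption 1 and a starting point with $\theta\le e_0\le3\theta$ such that the following holds for $k\le M$.*

*(1) If $q\ge2$, then $f,c$ are polynomials of degree $q+1$ in $4M+2$ variables, and*

$$e_k\ge\theta^{\min\{q^{t_k},\ (q+1)^{\nu_k}\}}.$$

*(2) If $q=1$, then $n=m+1=2M+2$, the Hessians are Lipschitz continuous, and*

$$e_k\ge(\theta/40)^{\min\{\phi^{t_k+1},\ 2^{\nu_k}\}}.$$

*In this case the method may also be given a matrix $H_0=W+O(\theta)$.*

*The local constants of the problem are independent of $M$, $\theta$ and the method.*

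*Proof.* Let $x=(y,z)$ with $z\in R^{2M+1}$, and let $x_0=0$. The objective will depend only on $y$. For orthonormal vectors $w_1,\dots,w_{M+1}$ write $z_i=w_i^Tz$, and put

$$c(z)=z-\theta w_1-\sum_{i=1}^Mz_i^{q+1}w_{i+1}.$$

The matrix $c'(z)$ is the identity minus a nilpotent matrix. So tangential steps change only $y$, and normal steps change only $z$. The zero of $c$ has $z_i^*=\theta^{(q+1)^{i-1}}$ and $\theta\le\|z^*\|\le\frac32\theta$.

If $z_i=0$ for all $i>\nu$, the derivatives of $c$ up to order $q$ involve only $w_1,\dots,w_{\nu+1}$. We may therefore choose $w_{\nu+1}$ after the $\nu$-th normal step, orthogonal to $w_1,\dots,w_\nu$ and to all vectors $z$ produced so far. The vectors remaining after step $M$ are chosen in the same way. All answers are then consistent, and

$$e_k\ge z^*_{\nu_k+1}=\theta^{(q+1)^{\nu_k}}.$$

(1) Let $y\in R^{2M+1}$. Let $y_i$ be its coordinates along orthonormal vectors chosen in the same manner after the tangential steps. Put

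$$f(y)=\tfrac12\|y\|^2-\theta y_1-\sum_{i=1}^My_i^qy_{i+1}.$$

Again the terms with $i>t$ vanish to order $q$ where $y_{t+1}=y_{t+2}=\dots=0$. Each term of the sums in $f$ and $c$ involves only neighbouring indices, so the derivatives are bounded on the unit ball independently of $M$.

For small $\theta$, the map $y\mapsto y-\nabla f(y)$ is a contraction of the ball $\|y\|\le\frac32\theta$, and it preserves the inequalities $y_i\ge0$. Its fixed point $y^*$ is a nondegenerate minimizer with $y_1^*\ge\theta$ and $y_{i+1}^*\ge(y_i^*)^q$. Hence $e_k\ge y^*_{t_k+1}\ge\theta^{q^{t_k}}$.

(2) Let $y\in R$. We maintain an interval $J=(\bar y-r,\bar y+r)$ on which $f$ is quadratic, with minimizer $\bar y$ and curvature in $[\frac12,2]$. We also maintain a point $y^\circ$ with $0<\Delta=|y^\circ-\bar y|\le r/10$. No point of $J$ other than $y^\circ$ has been evaluated. Initially $f=\frac12(y-\theta)^2$, $y^\circ=0$ and $r=10\theta$.

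Let $\chi$ be smooth, equal to 1 on $[-\frac12,\frac12]$, and supported in $[-\frac34,\frac34]$. When a tangential step produces the point $p$, add

$$\pm\tfrac12r(y-y^\circ)^2\chi\big((y-\bar y)/r\big)$$

to $f$. This preserves all earlier values of $f$ and $f'$. The two signs move $\bar y$ in opposite directions, by between $r\Delta/2$ and $2r\Delta$. Choose the sign for which $|p-\bar y^+|\ge r\Delta/2$.

If $|p-\bar y^+|\le\Delta/20$, take $r^+=\Delta/2$ and let $p$ be the new $y^\circ$. Otherwise take $r^+=\Delta/20$ and let $\bar y^++\Delta/200$ be the new $y^\circ$.

The new interval lies in the middle half of $J$ and excludes the old $y^\circ$. The radii decrease geometrically, so $f''=1+O(\theta)$ throughout, and $H_0=\operatorname{diag}(1,0)$ has the stated accuracy. The third derivatives of the added terms are uniformly bounded and have disjoint supports.

We have $\Delta_0=\theta$, $\Delta_1\ge5\theta^2$ and $\Delta_{t+1}\ge\Delta_t\Delta_{t-1}/40$. Thus

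$$\Delta_t/40\ge(\theta/40)^{F_{t+2}}\ge(\theta/40)^{\phi^{t+1}}.$$

The shifts after the $t$-th one total at most $\Delta_t/2$, so $e_k\ge\Delta_{t_k}/2$. □

Put $\Lambda=\ln(1/\epsilon)/\ln(1/e_0)$, where $\epsilon<e_0$. By Theorem 3, a method that guarantees $e_k\le\epsilon$ within a number of steps independent of the dimension needs, in the worst case,

$$\log_\alpha\Lambda-O(1)\ \text{ tangential steps}\qquad\text{and}\qquad\log_\beta\Lambda-O(1)\ \text{ normal steps}.$$

Here $(\alpha,\beta)$ is $(q,q+1)$ in part (1) and $(\phi,2)$ in part (2). By (3.4) and (3.5), Algorithm 1 meets both bounds at once, up to additive constants.

### 4.2 The Schedule

In the examples above the variables are separated, so the bounds do not depend on how the steps are interleaved. The next example couples the variables, and it serves for the whole infinite run.

**Theorem 4.** *Fix case A or B of Assumption 2, a separated-step method, and $0<\theta<1/3$. There are a problem with $n=2$, $m=1$ and a starting point with $e_0\le3\theta$ that have the following properties. The problem has a unique KKT point $x^*$, and it satisfies Assumptions 1 and 2 with constants independent of $\theta$ and of the method. If $x_k\to x^*$, then:*

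*(1) $\limsup_k(\ln(1/e_k))^{1/k}\le\rho$.*

*(2) If $a/b$ is irrational and the R-order equals $\rho$, every finite block has the same frequency in the schedule as in the Sturmian word of Definition 2. In particular, the schedule is not eventually periodic.*

In case A the ratio $a/b$ is always irrational, because $q$ and $q+1$ are coprime.

**The construction.** Write $x=(\xi,\eta)$, and let $|\cdot|$ be the maximum norm. Each iterate has a tangent line and a normal line, and every new iterate lies on a line of an earlier one.

We maintain functions $f,c$, a centre $z$, and positive numbers $r,X,Y$ with three properties.

(i) The square $S=\{|x-z|<r\}$ contains no iterate. On $S$ we have $\nabla f=(\xi-z_1,0)$ and $c=\eta-z_2$.

(ii) No line of any iterate meets the box $B=z+(-X,X)\times(-Y,Y)$.

(iii) $\kappa r^\alpha\le X\le r$ and $\kappa r^\beta\le Y\le r$.

Here $\kappa\le1/4$ is a small fixed constant. Initially $f=\xi^2/2$, $c=\eta$, $z=0$, $r=X=Y=\theta$ and $x_0=(\theta,\theta)$. In case B we always supply $H=\operatorname{diag}(1,0)$.

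Let $\chi$ be smooth, equal to 1 for $|x|\le\frac12$, and zero for $|x|\ge\frac34$. A *shift by $\zeta$ at scale $h\le r$*, where $|\zeta_1|\le\kappa h^\alpha$ and $|\zeta_2|\le\kappa h^\beta$, is the change

$$f^+=f-\zeta_1(\xi-z_1)\chi\Big(\frac{x-z}h\Big),\qquad c^+=c-\zeta_2\chi\Big(\frac{x-z}h\Big),\qquad z^+=z+\zeta. \tag{4.1}$$

It alters nothing near earlier iterates. On $|x-z|<h/2$ the new functions have the form (i) with centre $z^+$.

Let $p$ be the next iterate. Call it *near* if $|p-z|\le r/4$, and *far* otherwise. By (ii), $p\notin B$, so one of the following rules applies. We carry it out before answering at $p$.

*Rule 1: $p$ is near and $|p_2-z_2|\ge Y$.* Shift at scale $h=r$ by $(\pm\kappa r^\alpha/2,0)$, with the sign that gives $|p_1-z_1^+|\ge\kappa r^\alpha/2$. Put $X^+=\kappa r^\alpha/4$ and $Y^+=Y/4$.

*Rule 2: $p$ is near and $|p_1-z_1|\ge X$.* Shift at scale $h=r$ by $(0,\pm\kappa r^\beta/2)$, with the sign that gives $|p_2-z_2^+|\ge\kappa r^\beta/2$. Put $X^+=X/4$ and $Y^+=\kappa r^\beta/4$.

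*Rule 3: $p$ is far.* Let $h=r/4$, so that a shift at scale $h$ does not affect the lines of $p$. Divide the box with centre $z$ and half-widths $\kappa h^\alpha,\kappa h^\beta$ into $5\times5$ equal open cells. A line meets at most nine of them. Take as $B^+$ a cell that meets neither line of $p$, and shift to its centre. Thus $X^+=\kappa h^\alpha/5$ and $Y^+=\kappa h^\beta/5$.

If Rules 1 and 2 both apply, use Rule 1 for a step of type T and Rule 2 for a step of type N.

Group the steps successively into *moves*. A move is either one step to a near point, or a step to a far point together with the following step. After the first step of such a double move, put $r^+=h/5$. After every other step, put $r^+=\max\{X^+,Y^+\}$. A subscript $k$ refers to the state after the answer at $x_k$.

**Lemma 4.** *The rules preserve (i)–(iii). They give $r^+\le r/4$, and $B^+$ lies in the concentric box $\frac34B$. The functions converge to a problem that is consistent with all answers and has the regularity stated in Theorem 4. Moreover, $e_k\ge r_k/2$.*

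*Proof.* Under Rules 1 and 2, the point $p$ lies where $c^+=\eta-z_2^+$. So its tangent line is horizontal and its normal line is vertical. Also $|p_1-z_1^+|\ge X^+$ and $|p_2-z_2^+|\ge Y^+$. Hence both lines miss $B^+$, and $p\notin S^+$. Under Rule 3 the same two facts hold by construction.

In every case $r^+\le h/4$ and $S^+\subset\{|x-z|<h/2\}$. Property (iii) gives $B^+\subset\frac34B$, so earlier lines also miss $B^+$. The new inequalities (iii) follow from $\alpha,\beta>1$, using $r^+\le r/4$ in Rules 1 and 2, and $r^+\le h/5$ in Rule 3.

The $j$-th derivatives of the terms added in (4.1) are $O(\kappa h^{\alpha+1-j})$ for $f$ and $O(\kappa h^{\beta-j})$ for $c$. For $j\ge2$ and $j\ge1$ respectively, they are supported in the rings $h/2\le|x-z|\le3h/4$. These rings are pairwise disjoint, and the scales decrease geometrically.

A sum of functions with disjoint supports and a common Hölder constant has at most twice that constant. So in case A the limits have Lipschitz $q$-th derivatives. In case B, $\nabla^2f$ is Hölder continuous with exponent $\tau-1$, and $\nabla c$ is Lipschitz. At every stage and in the limit,

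$$\nabla^2f=\operatorname{diag}(1,0)+O(\kappa),\qquad \nabla c=(0,1)+O(\kappa). \tag{4.2}$$

The squares shrink to a point $x^*$ with $|x^*-z_k|\le r_k/2$, which gives $e_k\ge r_k/2$. Passing to the limit in (i), we find $c=0$, $\nabla f=0$, $\nabla c=(0,1)$ and $\nabla^2f=\operatorname{diag}(1,0)$ at $x^*$. Thus the assumptions hold with $\lambda^*=0$ and $W=\operatorname{diag}(1,0)$.

By (4.2), the feasible set is a graph over $\xi$ with slope $O(\kappa)$. Along it, $f$ has derivative $(\xi-\xi^*)(1+O(\kappa))$. So $x^*$ is the only KKT point. □

*Proof of Theorem 4.* (1) Between moves we have $r=\max\{X,Y\}$. At these times put

$$U=\ln\ln(1/X),\qquad V=\ln\ln(1/Y),\qquad D=U-V,\qquad \Phi=\frac Ua+\frac Vb.$$

Then $\mu:=\min\{U,V\}=\ln\ln(1/r)$, and (iii) gives $-b-o(1)\le D\le a+o(1)$.

A double move that starts with radius $r$ ends with $X$ and $Y$ within constant factors of $r^\alpha$ and $r^\beta$. Since $r\to0$, constant factors change $U$ and $V$ by $o(1)$. Write $D_+=\max\{D,0\}$ and $D_-=\max\{-D,0\}$. Up to terms $o(1)$, the moves act as follows.

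| Move | New $(U,V)$ | New $D$ | Increase of $\Phi$ |
|---|---|---|---|
| Single, Rule 1 | $(\mu+a,\ V)$ | $D+a-D_+$ | $1-D_+/a$ |
| Single, Rule 2 | $(U,\ \mu+b)$ | $D-b+D_-$ | $1-D_-/b$ |
| Double | $(\mu+a,\ \mu+b)$ | $a-b$ | $2-D_+/a-D_-/b$ |

Call the amount subtracted in the last column the *loss* of the move. Let $\mathcal L_k\ge0$ be the total loss of the moves completed by time $k$. At the end of a move, $\Phi_k=k-\mathcal L_k+o(k)$. Since $\mu\le\Phi\ln\rho$, Lemma 4 gives

$$\ln\ln(1/e_k)\le(k-\mathcal L_k)\ln\rho+o(k). \tag{4.3}$$

In the middle of a double move the same bound follows from $e_k\ge r_{k+1}/2$. This proves (1).

(2) If the R-order is $\rho$, then (4.3) gives $\mathcal L_k=o(k)$. We deduce the result in four steps. Step $k$ of the method means the step that produces $x_{k+1}$.

*The numbers $D_k$ are equidistributed.* In the middle of a double move define $D_k=a$. Regard all $D_k$ as points of the circle $R/(a+b)Z$, on which $a=-b$. By the table,

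$$\sum_{j<k}\operatorname{dist}(D_{j+1},D_j+a)\le b\,\mathcal L_{k+1}+o(k)=o(k).$$

For each nontrivial character $\psi$ of the circle, it follows that $(1-\psi(a))\sum_{j<k}\psi(D_j)=o(k)$. Here $\psi(a)\ne1$, because $a/b$ is irrational. Weyl's criterion now gives equidistribution.

*Almost all steps follow the sign of $D_k$.* Call step $k$ *good* if it is a single move, using Rule 1 with $D_k\in[-b,0)$ or Rule 2 with $D_k\in[0,a)$. Any other move either has loss at least $|D|/b$, or starts with $D$ within $o(1)$ of an endpoint of $[-b,a]$.

Fix $\epsilon>0$. Only $o(k)$ of the first $k$ steps belong to moves with loss at least $\epsilon/b$. By equidistribution, the moves that start within $\epsilon$ of $0$ or of an endpoint have upper density $O(\epsilon)$. Hence the good steps have density one.

*The rule almost always agrees with the type of the step.* This needs proof because the lines of far iterates may be tilted. Good steps have no loss, and $\mu-\Phi\ln\rho$ is bounded. So there is a fixed $l$ such that, late in the run, $l$ consecutive good steps increase $\mu$ by more than $b+1$.

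Suppose that steps $k-l,\dots,k$ are good, which holds for a set of $k$ of density one. For large $k$ we then have

$$r_k<\kappa r_{k-l}^\beta\le\min\{X_{k-l},Y_{k-l}\}.$$

Since $z_k\in\frac34B_{k-l}$ and $|x_{k+1}-z_k|\le r_k/4$, the point $x_{k+1}$ lies in $B_{k-l}$. By (ii), it lies on no line of $x_0,\dots,x_{k-l}$.

So step $k$ starts from one of $x_{k-l+1},\dots,x_k$. These were near points, whose tangent lines are horizontal and whose normal lines are vertical. These lines miss $B_k$. Hence a step of type T is handled by Rule 1, and a step of type N by Rule 2.

*The frequencies.* Fix a block length $j$. For a set of $k$ of density one, steps $k,\dots,k+j-1$ are good and their types agree with their rules. For these $k$,

$$D_{k+i}=D_k+ia+o(1)\pmod{a+b},\qquad 0\le i<j.$$

So the block of the schedule starting at $k$ is the initial block of the word of $D_k$, unless $D_k$ is within $o(1)$ of one of finitely many points. By equidistribution, the frequency of each block is the normalized measure of the set of $D$ whose word begins with it. This is also its frequency in the Sturmian word.

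In particular, the letter T has the irrational frequency $b/(a+b)$, so the schedule is not eventually periodic. □

## 5. Numerical Values and Remarks

Table 1 lists the values given by (1.2).

**Table 1**

| Information | $(\alpha,\beta)$ | Order $\rho$ | T steps per N step |
|---|---|---|---|
| First derivatives, $n=m+1$ | $(\phi,2)$ | 1.3285 | 1.4404 |
| Case B, $\tau=2$ | $(2,2)$ | 1.4142 | 1 |
| Case A, $q=2$ | $(2,3)$ | 1.5296 | 1.5850 |
| Case A, $q=3$ | $(3,4)$ | 1.8458 | 1.2619 |

The first row is optimal among bounds independent of $m$, by Theorem 3. The other rows are optimal already for $n=2$, by Theorem 4. For small $\theta$, Theorem 1 applies to the problem of Theorem 4, so Algorithm 1 has exactly the order $\rho$ there.

These results give a precise form to Nie's observation that the number of tangential steps should be flexible. Let $q=2$. By Theorem 3, a cycle of $j$ tangential steps and one normal step has dimension-free order at most

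$$\min\{2^j,3\}^{1/(j+1)}\le3^{1/3}\approx1.4422.$$

On the example of Theorem 4, an optimal method must, apart from exceptions of density zero, put one or two tangential steps between normal steps, with mean $\log_23$.

The bounds also measure the cost of separating the steps. A full Newton–SQP step has order 2 per evaluation. With $q=2$, separated steps need asymptotically $1+\log_32\approx1.63$ times as many evaluations in the worst case, compared with a factor 2 for alternation.

Our results are local. They limit the rate of every filter method covered by Definition 1, but we have not shown that the filter of [14] accepts the steps of Algorithm 1. The optimal order with first derivatives alone and $n-m\ge2$ is also not determined here.

## References

[1] Y. Arjevani, O. Shamir and R. Shiff, Oracle complexity of second-order methods for smooth convex optimization, *Math. Prog.,* **178** (2019), 327-360.

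[2] R.H. Bielschowsky and F.A.M. Gomes, Dynamic control of infeasibility in equality constrained optimization, *SIAM J. Optim.,* **19** (2008), 1299-1325.

[3] E.G. Birgin and J.M. Martínez, Local convergence of an inexact-restoration method and numerical experiments, *J. Optim. Theory Appl.,* **127** (2005), 229-247.

[4] T. Bousch and J. Mairesse, Asymptotic height optimization for topical IFS, Tetris heaps, and the finiteness conjecture, *J. Amer. Math. Soc.,* **15** (2002), 77-111.

[5] R. Brent, S. Winograd and P. Wolfe, Optimal iterative processes for root-finding, *Numer. Math.,* **20** (1973), 327-341.

[6] R.H. Byrd, An example of irregular convergence in some constrained optimization methods that use the projected Hessian, *Math. Prog.,* **32** (1985), 232-237.

[7] Y. Carmon, J.C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points I, *Math. Prog.,* **184** (2020), 71-120.

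[8] T.F. Coleman and A.R. Conn, Nonlinear programming via an exact penalty function: asymptotic analysis, *Math. Prog.,* **24** (1982), 123-136.

[9] R. Fletcher, Second order corrections for non-differentiable optimization, in *Numerical Analysis*, Lecture Notes in Mathematics 912, Springer, 1982, 85-114.

[10] S. Gratton and Ph.L. Toint, ADSWITCH: a simple first-order algorithm for full-rank equality-constrained optimization, arXiv:2510.16390.

[11] B. Hajek, Extremal splittings of point processes, *Math. Oper. Res.,* **10** (1985), 543-556.

[12] M. Morse and G.A. Hedlund, Symbolic dynamics II. Sturmian trajectories, *Amer. J. Math.,* **62** (1940), 1-42.

[13] A.S. Nemirovski and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[14] P.Y. Nie, Composite-step like filter methods for equality constraint problems, *J. Comput. Math.,* **21** (2003), 613-624.

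[15] Y. Yuan, An only 2-step Q-superlinear convergence example for some algorithms that use reduced Hessian approximations, *Math. Prog.,* **32** (1985), 224-231.

[16] Y. Yuan, A null space algorithm for constrained optimization, in Z.C. Shi et al., eds., *Advances in Scientific Computing*, Science Press, Beijing, 2001, 210-218.
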